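\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}{\bar\sigma}
\newcommand{\lsr}{\check\rho}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Guides and Odd Periods in Averaging-Learning Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

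\begin{document}
\maketitle

\begin{abstract}
An agent with no self-belief can still lead a network to the ground truth, but the parity of the network's period matters. In the ``Averaging plus Learning'' model we fix the averaging matrix and the set of informed agents, and ask whether some schedule of nonnegative learning rates produces the correct consensus from every initial state. The answer is a graph-theoretic property that we call \emph{condensely guided}: every sink component has odd period and contains an informed agent, who must not be alone in its cyclic class if the period exceeds one. Under this condition one learner per sink suffices, and the rates can be arbitrarily small or tend to zero. We then determine the optimal speed. If the rates are at most $\eps$ and $d$ is the largest period of a sink, the optimal exponential rate of convergence is $\kappa\eps^d+O(\eps^{2d})$ as $\eps\to0$, where $\kappa>0$ is given by a variational formula. When $d>1$ it is essential that the rates vary in time, because all sufficiently small constant rates fail.
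\end{abstract}

\tableofcontents

\section{Introduction}

Repeated averaging in the sense of DeGroot \cite{DeGroot} leads a group to agreement under mild conditions, but nothing ties the agreed value to the facts. The ``Averaging plus Learning'' model of Popescu and Vaidya \cite{PV23} supplies such a tie. On a fixed network, opinions evolve by
\begin{equation}\label{eq:model}
X_{t+1}=\underbrace{AX_t}_{\text{averaging}}+\underbrace{\E_t(\ms-X_t)}_{\text{learning}},
\end{equation}
where $A$ is row stochastic, $\ms=\sigma\mathbf 1$ is the ground truth, and the nonnegative diagonal matrix $\E_t$ holds the learning rates. Fluctuations in the model are studied in \cite{PV26}.

Popescu, Syatriadi and Vaidya \cite{PSV} showed that very few agents need to learn. They call $i$ an \emph{anchor} if $0<\E(i)<2A(i,i)$. Constant rates with $\E(i)\le 2A(i,i)$ give convergence as soon as every sink component of the network contains an anchor. Their theorem on vanishing rates assumes that eventually $\E_t(i)\le A(i,i)$. In both results, the amount an agent may learn is limited by its self-belief $A(i,i)$. Their examples show that convergence can occur outside this range, but they give no classification there. In particular, the results do not reach periodic sink components, where nobody has self-belief and plain averaging oscillates.

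This paper reverses the question. We do not test a given choice of rates. We ask: \emph{given the network and the agents who have access to the truth, can any choice of rates make everybody learn, and how fast?} The rates may depend on time and on $A$, but not on $X_0$.

\begin{itemize}
\item We give a \textbf{complete classification} for fixed networks (Theorem~\ref{thm:main}). A sink of even period can never learn. Neither can a periodic sink whose informed agents are all alone in their cyclic classes, nor a sink without informed agents. There is no other obstruction, whatever the weights and however small the permitted rates.
\item We find the \textbf{optimal speed} for networks that can learn (Theorem~\ref{thm:rate}). With rates at most $\eps$, the optimal exponential rate is asymptotic to $\kappa\eps^d$ as $\eps\to0$, where $d$ is the largest period of a sink.
\item We show that on a \textbf{periodic sink} small constant rates fail. So does every schedule with rates at most $\eps$ that repeats within $c/\eps$ steps, where $c>0$ depends on $A$ (Proposition~\ref{prop:short}).
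\item For \textbf{vanishing rates}, we show that every network that can learn can do so with $\E_t\to0$. If the rates stay below a threshold depending on $A$, a sink of period $d$ requires $\sum_t\norm{\E_t}_\infty^d=\infty$ (Corollary~\ref{cor:persist}).
\end{itemize}

In control theory, choosing $\E_t$ is a case of Brockett's problem of stabilization by time-varying memoryless output feedback \cite{Brockett}. The discrete-time results of Aeyels and Willems \cite{AW}, Leonov \cite{Leonov}, and Artstein and Weiss \cite{ArW} use gains of unrestricted sign and size. Learning rates are nonnegative and may be small. The first restriction produces the parity condition and the second produces the exponent $d$.

The principle that switching can spread a loss of volume evenly over all directions is familiar from vibrational control \cite{Meerkov} and stabilization by noise \cite{ACW}. The closest technical precedent is the work of Bochi and Morris \cite{BM}, which builds on Bochi and Viana \cite{BV}. They show that, after an arbitrarily small perturbation of a compact family of invertible matrices, the lower spectral radius can be brought arbitrarily close to a volume growth rate. We borrow their device of passing from a product $\Pi$ to a product $\Pi H\Pi$. Our family cannot be perturbed, so the factor $H$ has to be built from admissible learning rates. Lemma~\ref{lem:cone} makes this possible. For the general relation between matrix semigroups and invariant sets in flag manifolds, see San Martin \cite{SM}.

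\subsection{Summary of contributions}

The argument has three stages. Section~\ref{sec:guides} states the main theorems and proves the obstructions. Section~\ref{sec:small} studies the $d$ modes that averaging does not damp. Small learning rates change the volume spanned by these modes only at order $\eps^d$, and a suitable agent can decrease it at exactly that order. Section~\ref{sec:timevar} shows that the same agent can distribute this decrease equally among the $d$ modes, at no cost in the exponential rate.

\subsection{Notation and preliminaries}

Fix a set $L$ of \textbf{informed agents}. A \textbf{schedule} is a sequence $(\E_t)_{t\ge0}$ of nonnegative diagonal matrices with $\E_t(i)=0$ for $i\notin L$. A \textbf{word} $w=(\E_0,\dots,\E_{T-1})$ is a finite sequence of this kind, of length $|w|=T$. A word or schedule has \textbf{cap} $\eps$ if all its rates are at most $\eps$. Put
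\[
\Pi_w\coloneqq(A-\E_{T-1})\cdots(A-\E_0).
\]
Since $A\ms=\ms$, we have $X_T-\ms=\Pi_w(X_0-\ms)$. A schedule is \textbf{zero-convergent} if these products tend to $0$, that is, if $X_t\to\ms$ for every $X_0$. The best contraction per step under the cap $\eps$ is the \textbf{lower spectral radius}
\begin{equation}\label{eq:lsr}
\lsr(\eps)\coloneqq\lim_{T\to\infty}\min_{|w|=T}\norm{\Pi_w}^{1/T}=\inf_w\rho(\Pi_w)^{1/|w|},
\end{equation}
where $w$ ranges over words with cap $\eps$ and $\rho$ is the spectral radius. The limit exists by submultiplicativity, and the second equality follows from Gelfand's formula; see \cite[(1.1)]{BM}. Thus no schedule with cap $\eps$ has a better exponential rate than $-\log\lsr(\eps)$, and periodic schedules approach this rate.

For a linear map $M$ of a Euclidean space, $s_1(M)\ge s_2(M)\ge\cdots$ are the singular values and $\Lambda^jM$ is the $j$-th exterior power. We have $\norm{\Lambda^jM}=s_1\cdots s_j$ and $s_2(\Lambda^jM)=s_1\cdots s_{j-1}s_{j+1}$. Matrix units are written $E_{kl}$.

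\subsection{Directed graphs and cyclic classes}\label{sec:cyclic}

The digraph $G[A]$ has an arc $i\to j$ when $A(i,j)>0$. A \textbf{sink} is a strongly connected component that no arc leaves. Its \textbf{period} is the greatest common divisor of the lengths of its cycles. Each sink $W$, with informed set $L\cap W$, is a system in its own right, and we write $\lsr_W$ for its lower spectral radius. The principal submatrix $A_0$ on the agents outside all sinks satisfies $\rho(A_0)<1$, with the convention $\rho(A_0)=0$ if there are no such agents.

\begin{lemma}\label{lem:sinks}
A zero-convergent schedule is zero-convergent on every sink. Moreover,
\[
\max_W\lsr_W(\eps)\le\lsr(\eps)\le\max\Big\{\rho(A_0),\ \max_W\lsr_W(\eps)\Big\}.
\]
\end{lemma}

\begin{proof}
Every $\Pi_w$ is block triangular, with one diagonal block for each sink and one for the remaining agents. This gives the first claim and the lower bound. For the upper bound, choose a nearly optimal word in \eqref{eq:lsr} on each sink, repeat these words to a common length, and use zero rates outside the sinks.
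\end{proof}

Now let $A$ be irreducible with period $d$ and stationary distribution $\pi$. The agents split into \textbf{cyclic classes} $C_k$, $k\in\Z_d$, such that every arc from $C_k$ ends in $C_{k+1}$. Write $k(i)$ for the class index of $i$. Each class has mass $\pi(C_k)=1/d$. Define $U$, $V$ and the cyclic shift $Z$ by
\[
(Uy)(i)=y(k(i)),\qquad (Vx)(k)=d\sum_{i\in C_k}\pi(i)x(i),\qquad (Zy)(k)=y(k+1),
\]
for $y\in\R^{\Z_d}$ and $x\in\R^n$. The standard theory of periodic chains \cite{Seneta} gives
\begin{equation}\label{eq:UV}
VU=I,\qquad AU=UZ,\qquad VA=ZV,\qquad \lim_{m\to\infty}A^{md}=UV.
\end{equation}

\section{Guide agents and the condensely-guided property}\label{sec:guides}

\begin{definition}
Let $W$ be a sink of period $d$. An informed agent $v\in W$ is a \textbf{guide} if either $d=1$, or $d$ is odd and the cyclic class of $v$ contains another agent. The pair $(A,L)$ is \textbf{condensely guided} if every sink contains a guide.
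\end{definition}

An anchor in a sink has a self-loop, so it is a guide. Unlike an anchor, a guide is defined without reference to rates or to the sizes of the weights.

\begin{theorem}[Networks that can learn]\label{thm:main}
Let $A$ be a row-stochastic matrix and let $L$ be a set of informed agents. The following are equivalent.
\begin{enumerate}[label=(\arabic*)]
\item $(A,L)$ is condensely guided.
\item Some schedule is zero-convergent.
\item For every $\eps>0$, some periodic schedule with cap $\eps$ is zero-convergent.
\item For every $\eps>0$, some schedule with cap $\eps$ and $\E_t\to0$ is zero-convergent.
\end{enumerate}
When they hold, the schedules in (3) and (4) can be supported on one arbitrarily chosen guide in each sink.
\end{theorem}

\begin{theorem}[Optimal speed]\label{thm:rate}
Let $(A,L)$ be condensely guided, and let $d$ be the largest period of a sink. Then
\[
-\log\lsr(\eps)=\kappa\eps^d+O(\eps^{2d})\qquad(\eps\to0).
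\]
Here $\kappa>0$ is the minimum, over the sinks of period $d$, of the constants in \eqref{eq:kappa}. The implied constant depends only on $A$ and $L$.
\end{theorem}

Both proofs are completed in Section~\ref{sec:timevar}. If all cyclic classes of an irreducible matrix are singletons, its digraph is a directed cycle. Hence Theorem~\ref{thm:main} has the following consequence.

\begin{corollary}
Let $A$ be irreducible. If its period is even, or $G[A]$ is a directed cycle of length at least $3$, then no schedule is zero-convergent, even if every agent is informed. In every other case, one suitably placed informed agent admits a zero-convergent schedule.
\end{corollary}

\begin{example}\label{ex:four}
Let $0<p<1$ and
\[
A=\begin{pmatrix}0&0&1&0\\0&0&1&0\\0&0&0&1\\p&1-p&0&0\end{pmatrix}.
\]
The period is $3$, and the cyclic classes are $\{1,2\}$, $\{3\}$ and $\{4\}$. Agents $3$ and $4$ have the largest stationary weights, yet no schedule supported on $\{3,4\}$ is zero-convergent. Agent $1$ can succeed alone, with arbitrarily small rates. By Example~\ref{ex:complete}, the optimal exponential rate for $L=\{1\}$ is $\frac13p(1-p)^2\eps^3+O(\eps^6)$.
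\end{example}

The next two propositions place no bound on the rates.

\subsection{The case where the period is even}

\begin{proposition}\label{prop:even}
If $A$ is irreducible with even period, then $\norm{\Pi_w}_\infty\ge1$ for every word $w$.
\end{proposition}

\begin{proof}
The matrix $\Sigma=\diag((-1)^{k(i)})$ is well defined and satisfies $\Sigma(A-\E)\Sigma=-(A+\E)$. Therefore $(-1)^{|w|}\Sigma\Pi_w\Sigma\ge A^{|w|}$ entrywise, and $A^{|w|}$ is row stochastic.
\end{proof}

\subsection{The case where every informed agent is alone in its class}

For odd periods, a positivity property of $2\times2$ minors takes the place of entrywise positivity. It is a discrete form of the sign-change property of monotone cyclic feedback systems \cite{MPS}.

\begin{proposition}\label{prop:alone}
Let $A$ be irreducible with odd period $d\ge3$. If every informed agent is alone in its cyclic class, then no schedule is zero-convergent.
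\end{proposition}

\begin{proof}
By assumption, $\E_t$ is constant on each class $C_k$, say with value $r_t(k)\ge0$. An error of the form $X_t-\ms=Uy_t$ therefore keeps this form, with
\[
y_{t+1}(k)=y_t(k+1)-r_t(k)y_t(k).
\]
Extend $y_t$ and $r_t$ periodically to $\Z$. Put $x_t(k)=(-1)^ky_t(k-t)$ and $c_t(k)=r_t(k-t-1)$. Since $d$ is odd,
\[
x_t(k+d)=-x_t(k),\qquad x_{t+1}(k)=x_t(k)+c_t(k)x_t(k-1).
\]
Take the two solutions with $x_0(k)=\cos(\pi k/d)$ and $x'_0(k)=\sin(\pi k/d)$, and let
\[
m_t(k,l)=x_t(k)x'_t(l)-x_t(l)x'_t(k).
\]
Then $m_t(k,k)=m_t(k,k+d)=0$ and $m_0(k,l)=\sin(\pi(l-k)/d)$. For $0<l-k<d$,
\[
m_{t+1}(k,l)=m_t(k,l)+c_t(k)m_t(k-1,l)+c_t(l)m_t(k,l-1)+c_t(k)c_t(l)m_t(k-1,l-1).
\]
By induction, $m_t(k,l)$ is nonnegative and nondecreasing in $t$ whenever $0\le l-k\le d$. Thus $m_t(0,1)\ge\sin(\pi/d)$ for all $t$, and the two solutions cannot both tend to zero.
\end{proof}

A sink of period $1$ without a guide has no informed agent, so its products are powers of a stochastic matrix. Together with Lemma~\ref{lem:sinks} and the two propositions, this proves $(2)\Rightarrow(1)$ in Theorem~\ref{thm:main}.

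\section{Small learning rates and the volume of the undamped modes}\label{sec:small}

Throughout this section, $A$ is irreducible with odd period $d$, so that $\det Z=1$. The letter $C$ denotes constants that depend only on $A$.

By \eqref{eq:UV}, we have $\R^n=\operatorname{ran}U\oplus\ker V$ and $A=Z\oplus N$ with $\rho(N)<1$. Choose an inner product for which the two summands are orthogonal, $U$ is an isometry, and $\norm N\le\theta_0$ for some $\theta_0\in(0,1)$. Then $V=U^*$ and $\norm A=1$. Unmarked norms, adjoints, singular values and block forms refer to this Euclidean structure and its complexification.

\subsection{A factorization of long products}

The next lemma is a version of the usual graph transform argument. We allow complex rates in order to use Cauchy estimates later.

\begin{lemma}\label{lem:factor}
There exist $\eps_0>0$ and $\theta\in(0,1)$ with the following property. Let $w=(\E_0,\dots,\E_{T-1})$ consist of complex diagonal matrices with $\norm{\E_t}_\infty\le\eps_0$, and put $F=V\Pi_wU$.
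\begin{enumerate}[label=(\roman*)]
\item There is a factorization
\[
\Pi_w=\begin{pmatrix}I&0\\\Gamma&I\end{pmatrix}\begin{pmatrix}F&0\\0&S\end{pmatrix}\begin{pmatrix}I&\Delta\\0&I\end{pmatrix}
\]
with $\norm\Gamma,\norm\Delta\le1$, $\norm{F^{-1}}\le C^T$ and $\norm S\norm{F^{-1}}\le\theta^T$.
\item We have $\det F=e^{\ell(w)}$, where
\[
\ell(w)=\sum_{0\le s\le t<T}\psi(\E_s,\dots,\E_t).
\]
The functions $\psi$ are holomorphic in the rates and real for real rates. They satisfy $|\psi(\E_s,\dots,\E_t)|\le C\theta^{t-s}$ and vanish if $\E_s=0$ or $\E_t=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $\eta\in(0,1/2)$ with $\theta\coloneqq(\theta_0+2\eta)/(1-2\eta)<1$. Choose $\eps_0$ so that the blocks $\alpha_t,\beta_t,\gamma_t,\delta_t$ in
\[
A-\E_t=\begin{pmatrix}Z+\alpha_t&\beta_t\\\gamma_t&N+\delta_t\end{pmatrix}
\]
have norm less than $\eta$. For $\norm\Gamma\le1$, define
\[
F_t(\Gamma)=Z+\alpha_t+\beta_t\Gamma,\quad
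f_t(\Gamma)=\big(\gamma_t+(N+\delta_t)\Gamma\big)F_t(\Gamma)^{-1},\quad
S_t(\Gamma)=N+\delta_t-f_t(\Gamma)\beta_t.
\]
Then $\norm{F_t(\Gamma)^{-1}}\le(1-2\eta)^{-1}$, $\norm{f_t(\Gamma)}\le\theta$ and $\norm{S_t(\Gamma)}\le\theta_0+2\eta$. Direct multiplication gives
\begin{gather}
(A-\E_t)\begin{pmatrix}I&0\\\Gamma&I\end{pmatrix}=\begin{pmatrix}I&0\\f_t(\Gamma)&I\end{pmatrix}\begin{pmatrix}F_t(\Gamma)&\beta_t\\0&S_t(\Gamma)\end{pmatrix},\label{eq:step}\\
f_t(\Gamma)-f_t(\Gamma')=S_t(\Gamma)(\Gamma-\Gamma')F_t(\Gamma')^{-1}.\notag
\end{gather}
In particular, $f_t$ maps the unit ball into itself with Lipschitz constant $\theta$.

Set $\Gamma_0=0$ and $\Gamma_{t+1}=f_t(\Gamma_t)$. Iterating \eqref{eq:step} gives the factorization in (i), with $\Gamma=\Gamma_T$ and with $F$ and $S$ the ordered products of the $F_t(\Gamma_t)$ and the $S_t(\Gamma_t)$. All the bounds follow except the one on $\Delta$. That bound follows by applying the same argument to the adjoint product, where $\Delta^*$ plays the role of $\Gamma$.

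For (ii), let $\phi_t(\Gamma)=\tr\log\big(I+Z^{-1}(\alpha_t+\beta_t\Gamma)\big)$, with the logarithm defined by its power series. This function is uniformly bounded and uniformly Lipschitz on the unit ball, and it vanishes if $\E_t=0$. Also $\det F=\exp\sum_t\phi_t(\Gamma_t)$. Let $\Gamma^{s}_t$ be the solution of the recursion that starts from $0$ at time $s$, and define
\[
\psi(\E_t)=\phi_t(0),\qquad \psi(\E_s,\dots,\E_t)=\phi_t(\Gamma_t^{s})-\phi_t(\Gamma_t^{s+1})\quad(s<t).
\]
The sum over $s$ telescopes to $\phi_t(\Gamma_t)$. Finally, $\norm{\Gamma_t^s-\Gamma_t^{s+1}}\le\theta^{t-s-1}$, and this difference is zero if $\E_s=0$, since then $f_s(0)=0$.
\end{proof}

\begin{corollary}\label{cor:sing}
Let $w$ be a word with cap $\eps_0$.
\begin{enumerate}[label=(\roman*)]
\item We have $s_d(\Pi_w)\ge\frac14C^{-|w|}$ and $\big|\log\norm{\Lambda^d\Pi_w}-\ell(w)\big|\le d\log4$.
\item If $|w|$ is large enough, then $\norm{Vu}\ge\frac14\norm u$ for all $u$ in the span of the first $d$ left singular vectors of $\Pi_w$. The same holds for the right singular vectors.
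\end{enumerate}
\end{corollary}

\begin{proof}
The outer factors in Lemma~\ref{lem:factor}(i) and their inverses have norm at most $2$, and $\norm S\le s_d(F)$. Hence $s_j(\Pi_w)$ lies within a factor $4$ of $s_j(F)$ for $j\le d$. This proves (i).

A unit vector $u$ in the left span equals $\Pi_wx$ for some $x=(x_1,x_2)$ with $\norm x\le1/s_d(\Pi_w)\le4\norm{F^{-1}}$. The factorization gives $u=(Vu,\ \Gamma Vu+Sx_2)$. Thus $1\le2\norm{Vu}+4\theta^{|w|}$, which proves the first part of (ii). For the second part, take adjoints in the factorization.
\end{proof}

\subsection{The volume changes at order \texorpdfstring{$d$}{d}}

For a word $w$ of length $T$, let $\mathbf E_w$ be the block diagonal matrix with blocks $\E_0,\dots,\E_{T-1}$. Define a block matrix $\mathcal H$ of the same size and a number $q(w)$ by
\begin{equation}\label{eq:H}
\mathcal H_{t,s}=1_{\{t>s\}}A^{t-s-1}-UZ^{t-s-1}V,\qquad q(w)\coloneqq-\frac1d\tr\big[(\mathcal H\mathbf E_w)^d\big].
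\end{equation}
Here the first term of $\mathcal H_{t,s}$ is omitted for $t\le s$. The entry $(UZ^mV)(i,j)$ equals $d\pi(j)$ if $k(j)\equiv k(i)+m \pmod d$, and is zero otherwise. Note that $q$ is a homogeneous polynomial of degree $d$ in the rates.

\begin{proposition}\label{prop:expand}
For every word $w$ with cap $\eps\le\eps_0/2$,
\[
|\ell(w)+q(w)|\le C|w|\eps^{2d}\qquad\text{and}\qquad|\ell(w)|\le C\sum_t\norm{\E_t}_\infty^d.
\]
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the strictly lower triangular block matrix with blocks $A^{t-s-1}$ for $t>s$. Let $\Phi$ be the block column with entries $UZ^t$, and let $\Psi$ be the block row with entries $Z^{-s-1}V$. Then $\mathcal H=\mathcal R-\Phi\Psi$.

The solution of $Y_{t+1}=(A-\E_t)Y_t$ with $Y_0=Uy$ satisfies
\[
Y_t=UZ^ty-\sum_{s<t}A^{t-s-1}\E_sY_s.
\]
Hence $(Y_t)_{t<T}=(I+\mathcal R\mathbf E_w)^{-1}\Phi y$. Applying $Z^{-T}V$ to the same identity at $t=T$ gives
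\[
Z^{-T}V\Pi_wU=I-\Psi\mathbf E_w(I+\mathcal R\mathbf E_w)^{-1}\Phi.
\]
Now use $\det Z=\det(I+\mathcal R\mathbf E_w)=1$ and the identity $\det(I-MM')=\det(I-M'M)$. We obtain $e^{\ell(w)}=\det(I+\mathcal H\mathbf E_w)$, also for complex rates. For small complex $z$, therefore,
\[
\ell(zw)=\sum_{m\ge1}\frac{(-1)^{m-1}}{m}z^m\tr\big[(\mathcal H\mathbf E_w)^m\big].
\]
If the entry of $\mathcal H$ in row $(i,t)$ and column $(j,s)$ is nonzero, then $k(j)+s\equiv k(i)+t-1\pmod d$. So the traces vanish unless $d$ divides $m$. Since $d$ is odd, $\ell(zw)$ is a power series in $z^d$ that begins with $-q(w)z^d$. It is bounded by $C|w|$ on the disc $|z|<\eps_0/\eps$. Cauchy's estimates give the first inequality.

By Lemma~\ref{lem:factor}(ii) and induction on the length, each function $z\mapsto\psi(z\E_s,\dots,z\E_t)$ also vanishes to order $d$ at $z=0$. The Schwarz lemma gives
\[
|\psi(\E_s,\dots,\E_t)|\le C\theta^{t-s}\max_{s\le u\le t}\norm{\E_u}_\infty^d\le C\theta^{t-s}\sum_{u=s}^t\norm{\E_u}_\infty^d.
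\]
Summing over $s\le t$ proves the second inequality, because $\sum_{s\le u\le t}\theta^{t-s}\le(1-\theta)^{-2}$ for each $u$.
\end{proof}

\begin{proposition}\label{prop:kappa}
Suppose that there is a guide. Then the limit
\begin{equation}\label{eq:kappa}
\kappa\coloneqq\lim_{T\to\infty}\frac1{dT}\max\{q(w):|w|=T,\ w\text{ has cap }1\}
\end{equation}
exists and is positive. For $\eps\le\eps_0$ the limit
\[
\lambda(\eps)\coloneqq\lim_{T\to\infty}\frac1T\min\{\ell(w):|w|=T,\ w\text{ has cap }\eps\}
\]
also exists, and $\lambda(\eps)/d=-\kappa\eps^d+O(\eps^{2d})$.
\end{proposition}

\begin{proof}
The minimum of $\log\norm{\Lambda^d\Pi_w}$ over words of length $T$ is subadditive in $T$. By Corollary~\ref{cor:sing}(i), the limit $\lambda(\eps)$ exists and is finite. Let $\kappa_T$ be the $T$-th term in \eqref{eq:kappa}. Proposition~\ref{prop:expand} gives
\[
\frac1{dT}\min\ell(w)=-\kappa_T\eps^d+O(\eps^{2d})
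\]
uniformly in $T$. Hence $\limsup\kappa_T-\liminf\kappa_T=O(\eps^d)$ for all small $\eps$. So $\kappa$ exists and the expansion holds.

To prove $\kappa>0$, take a guide $v$ and put $p=d\pi(v)$. If $d>1$, then $p<1$, because $v$ is not alone in its class. Let $b$ be the word consisting of $d$ copies of $E_{vv}$. On the indices $(v,0),\dots,(v,d-1)$, the nonzero entries of $\mathcal H$ are $1-p$ in the positions $(t+1,t)$ and $-p$ in the position $(0,d-1)$. Therefore
\[
q(b)=p(1-p)^{d-1}>0,
\]
where the right side means $p$ if $d=1$.

Let $w$ consist of $r$ copies of $b$, each followed by $m$ zero matrices. In Lemma~\ref{lem:factor}(ii), a term contributes to $\ell(zw)-r\ell(zb)$ only if $s$ and $t$ lie in different copies of $b$. Thus $|\ell(zw)-r\ell(zb)|\le Cr\theta^m$ for $|z|\le\eps_0$. Cauchy's estimate gives $|q(w)-rq(b)|\le Cr\theta^m$. Fix $m$ so large that $q(w)\ge rq(b)/2$ for all $r$. Then $\kappa\ge q(b)/(2d(d+m))>0$.
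\end{proof}

\begin{example}\label{ex:complete}
If $d=1$, then $q(w)=\sum_{t,i}\pi(i)\E_t(i)$, so $\kappa=\pi(L)$.

Next let $d\ge3$, and suppose that agents in the same cyclic class have equal rows, so that $A=UZV$. Let $L=\{v\}$ for a guide $v$, and put $p=d\pi(v)$. On the indices $(v,t)$, the matrix $\mathcal H$ has entry $1-p$ when $t-s=1$, entry $-p$ when $t-s\in\{1-d,1-2d,\dots\}$, and entry $0$ otherwise. If $d$ such differences add up to zero, then one of them is $1-d$ and the others are $1$. Hence
\[
q(w)=p(1-p)^{d-1}\sum_{t=0}^{|w|-d}\E_t(v)\E_{t+1}(v)\cdots\E_{t+d-1}(v),\qquad \kappa=\frac{p(1-p)^{d-1}}d.
\]
\end{example}

\subsection{Time-invariant rates and short words}

In Example~\ref{ex:complete}, constant rates maximize $q$. For $d>1$ they nevertheless fail to give convergence when they are small, because some mode expands at first order.

\begin{proposition}\label{prop:short}
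Let $A$ be irreducible with period $d\ge2$, even or odd. There is $c>0$ such that $\rho(\Pi_w)\ge1$ for every word with $\sum_t\norm{\E_t}_\infty\le c$. In particular, if a schedule with cap $\eps$ repeats a word of length at most $c/\eps$, it is not zero-convergent.
\end{proposition}

\begin{proof}
For even $d$, apply Proposition~\ref{prop:even} to the powers of $\Pi_w$. Now let $d$ be odd. We may take all agents to be informed. After repeating $w$ exactly $d$ times, we may assume that $d$ divides $T=|w|$. Put
\[
\mu_k=\sum_{(i,t):\ k(i)+t\equiv k}d\pi(i)\E_t(i),\qquad\mu=(\mu_0\cdots\mu_{d-1})^{1/d}\le Cc.
\]
By continuity of the spectral radius, we may assume that all $\mu_k$ are positive.

Choose $g_k>0$, $k\in\Z_d$, with $g_k/g_{k+1}=\mu/\mu_k$, and let $G_t=\diag(g_{k(i)+t})$. Then
\[
G_{t+1}^{-1}(A-\E_t)G_t=A-\E'_t,\qquad\E'_t(i)=\E_t(i)\,\mu/\mu_{k(i)+t}.
\]
Since $G_T=G_0$, the product $\Pi'$ for the new word is similar to $\Pi_w$. All the numbers $\mu_k$ of the new word equal $\mu$, so $\sum_t\norm{\E'_t}_\infty\le C\mu$. A rate at $(i,t)$ contributes $-d\pi(i)\E'_t(i)E_{k+1,k}$ to the first-order term of $V\Pi'U$, where $k\equiv k(i)+t$. Using $\sum_kE_{k+1,k}=Z^{-1}$ and $\norm A=1$, we obtain, uniformly in $T$,
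\[
\Pi'=\begin{pmatrix}I-\mu Z^{-1}+O(\mu^2)&O(\mu)\\O(\mu)&N^T+O(\mu)\end{pmatrix}.
\]
For small $c$, the maps $f_t$ of Lemma~\ref{lem:factor} are defined for the new word. Their composition has a fixed point $\Gamma$ in the unit ball, and the graph of $\Gamma$ is invariant under $\Pi'$. Invariance gives $\Gamma-N^T\Gamma=O(\mu)$, so $\Gamma=O(\mu)$. On this graph, $\Pi'$ acts as $I-\mu(Z^{-1}+O(\mu))$. The matrix $Z^{-1}$ has an eigenvalue with real part $-\cos(\pi/d)\le-1/2$. For small $c$, therefore, $\Pi'$ has an eigenvalue with real part greater than $1$.
\end{proof}

\section{Time-variant case}\label{sec:timevar}

It remains to turn a loss of volume into a contraction in every direction. Until Theorem~\ref{thm:exact} is proved, we keep the setting of Section~\ref{sec:small} and assume that there is a guide $v$. We number the classes so that $v\in C_0$, and put $p=d\pi(v)$.

\subsection{A guide leaves no cone invariant}

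Fix $\eps>0$ and suppose that $d\ge3$, so that $0<p<1$. Let $\mathcal S$ be the semigroup generated by the $d\times d$ matrices $V\Pi_wU$, where $w$ has cap $\eps$ and length divisible by $d$. It contains $I$.

We use two kinds of words of length $d$. In the first, $v$ learns at rate $\eps$ at time $k$ only. In the second, $v$ learns at rate $\eps$ at times $0$ and $1$ only. From \eqref{eq:UV} and $VE_{vv}U=pE_{00}$, we find that $\mathcal S$ contains
\begin{equation}\label{eq:gens}
I-p\eps E_{k+1,k}\quad(k\in\Z_d)\qquad\text{and}\qquad K_*\coloneqq I-p\eps E_{10}-p\eps E_{21}+p\eps^2E_{20}.
\end{equation}
Two widely separated learning steps would produce the coefficient $p^2\eps^2$ in the last term. Two consecutive steps produce $p\eps^2$. This difference destroys the positivity used in Proposition~\ref{prop:alone}.

\begin{lemma}\label{lem:cone}
Let $1\le j\le d-1$, and let $\omega,\xi\in\Lambda^j\R^d$ be nonzero. Then $K\mapsto\langle\xi,(\Lambda^jK)\omega\rangle$ takes both positive and negative values on $\mathcal S$.
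\end{lemma}

\begin{proof}
Let $\mathcal C$ be the closed convex cone generated by the vectors $(\Lambda^jK)\omega$, $K\in\mathcal S$. It is invariant under $\Lambda^j\mathcal S$. It suffices to show that $\mathcal C$ is the whole space.

For a $j$-element set $J\subset\Z_d$, let $\be_J$ be the corresponding basis wedge and let $P_J$ be the orthogonal projection onto its span. We regard $J$ as a configuration of $j$ particles on a ring. Write $\Lambda^j(I-sE_{k+1,k})=I+sM_k$. If $k\in J$ and $k+1\notin J$, then $M_k$ replaces the factor $\be_k$ of $\be_J$ by $-\be_{k+1}$. Otherwise $M_k\be_J=0$. Up to signs, these are the hopping operators of the affine nil-Temperley--Lieb algebra \cite{Postnikov}. Taking powers in \eqref{eq:gens} shows that $(I+mp\eps M_k)\mathcal C\subset\mathcal C$ for every positive integer $m$. Letting $m\to\infty$ gives $M_k\mathcal C\subset\mathcal C$.

\emph{Step 1: isolating a coordinate.} Given $J$, let $Q_J$ be a product in which each $M_k$ occurs once, and in which $M_k$ acts before $M_{k-1}$ exactly when $k\in J$. Such an order exists. Indeed, the requirements orient the edges of a $d$-cycle, and not all in the same direction, because $J$ is neither empty nor full.

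Only $M_k$ and $M_{k-1}$ change the occupation of site $k$. The former needs it occupied and the latter needs it empty. Hence $Q_J\be_{J'}=0$ for $J'\ne J$. Starting from $J$, every move is permitted, and each particle ends at the initial position of the next one. This permutes the $j$ factors cyclically and contributes $d$ minus signs. Therefore
\[
Q_J=(-1)^{d+j-1}P_J=(-1)^jP_J.
\]
In particular, $P_J=Q_J^2$ preserves $\mathcal C$.

\emph{Step 2: moving between coordinates.} Any move that is permitted from $J$ can be placed first in $Q_J$, and the remaining moves then restore $J$. So the effect of each move on a configuration can be undone by further moves. Since adjacent transpositions connect all $j$-element sets, for any $J$ and $J'$ some product of the $M_k$ sends $\be_J$ to $\pm\be_{J'}$. By Step 1 and $\omega\ne0$, the cone $\mathcal C$ contains at least one of $\pm\be_J$ for every $J$. If it contains both for one $J$, then it contains both for every $J$, and it is the whole space.

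\emph{Step 3: reversing a sign.} If $j$ is odd, then $Q_J\be_J=-\be_J$, and we are done. If $j$ is even, choose $J_0\subset\{3,\dots,d-1\}$ with $j-2$ elements. Put
\[
u=\be_0\wedge\be_1\wedge\be_{J_0},\qquad u'=\be_1\wedge\be_2\wedge\be_{J_0},\qquad J'=\{1,2\}\cup J_0.
\]
Then $M_0M_1u=u'$, whereas
\[
P_{J'}(\Lambda^jK_*)u=\det\begin{pmatrix}-p\eps&1\\p\eps^2&-p\eps\end{pmatrix}u'=-p(1-p)\eps^2u'.
\]
Since $\mathcal C$ contains $u$ or $-u$, it contains both $u'$ and $-u'$.
\end{proof}

\begin{corollary}\label{cor:sign}
Let $1\le j\le d-1$. Let $\omega,\xi\in\Lambda^j\R^n$ satisfy $(\Lambda^jV)\omega\ne0$ and $(\Lambda^jV)\xi\ne0$. Then there are words $h_+$ and $h_-$ of equal length and with cap $\eps$ such that
\[
\langle\xi,(\Lambda^j\Pi_{h_+})\omega\rangle>0>\langle\xi,(\Lambda^j\Pi_{h_-})\omega\rangle.
\]
\end{corollary}

\begin{proof}
Let $K=(V\Pi_{w_r}U)\cdots(V\Pi_{w_1}U)\in\mathcal S$. By \eqref{eq:UV},
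\[
A^{m_rd}\,\Pi_{w_r}\cdots A^{m_1d}\,\Pi_{w_1}A^{m_0d}\longrightarrow UKV\qquad\text{as }\min_im_i\to\infty.
\]
The left side is the product for a word with cap $\eps$. Since $U^*=V$,
\[
\langle\xi,\Lambda^j(UKV)\omega\rangle=\langle(\Lambda^jV)\xi,(\Lambda^jK)(\Lambda^jV)\omega\rangle.
\]
By Lemma~\ref{lem:cone}, this takes both signs. Take the $m_i$ large, and increase the last one in the shorter word to make the lengths equal.
\end{proof}

\subsection{The optimal rate}

\begin{theorem}\label{thm:exact}
Let $A$ be irreducible with period $d$, and suppose that there is a guide. For $0<\eps\le\eps_0$,
\[
\log\lsr(\eps)=\lambda(\eps)/d.
\]
\end{theorem}

\begin{proof}
All words in this proof have cap $\eps$. Associate with $w$ the vector
\[
a(w)=\frac1{|w|}\big(\log\norm{\Lambda^1\Pi_w},\dots,\log\norm{\Lambda^d\Pi_w}\big).
\]
These vectors are bounded by Corollary~\ref{cor:sing}(i). Let $\mathcal A$ be the nonempty compact set of their limit points as $|w|\to\infty$. On $\mathcal A$, the minimum of $a_1$ is $\log\lsr(\eps)$ and the minimum of $a_d$ is $\lambda(\eps)$. Since $a_1\ge a_d/d$, we have $\log\lsr(\eps)\ge\lambda(\eps)/d$.

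Among the points of $\mathcal A$ with $a_d=\lambda(\eps)$, choose one that minimizes $a_1+\dots+a_d$. Put $a_0=0$ and $\chi_j=a_j-a_{j-1}$, so that $\chi_1\ge\dots\ge\chi_d$. It suffices to show that these numbers are all equal. Suppose instead that $\chi_j>\chi_{j+1}$ for some $j<d$.

Choose words $w_r$ with $|w_r|\to\infty$ and $a(w_r)\to a$, and write $\Pi_r=\Pi_{w_r}$. Let $\omega_r$ and $\xi_r$ be the wedges of the first $j$ left and right singular vectors of $\Pi_r$. Then
\begin{equation}\label{eq:svd}
\Lambda^j\Pi_r=\norm{\Lambda^j\Pi_r}\,(\omega_r\xi_r^*+R_r),\qquad\norm{R_r}=\frac{s_{j+1}(\Pi_r)}{s_j(\Pi_r)}\le1.
\end{equation}
Pass to a subsequence along which $\omega_r\to\omega$ and $\xi_r\to\xi$. By Corollary~\ref{cor:sing}(ii), both $(\Lambda^jV)\omega$ and $(\Lambda^jV)\xi$ have norm at least $4^{-j}$. Take $h_\pm$ from Corollary~\ref{cor:sign}. For large $r$, its strict inequalities also hold with $\omega_r$ and $\xi_r$ in place of $\omega$ and $\xi$. The words of a given length with cap $\eps$ form a convex set. The intermediate value theorem therefore gives a word $h_r$ between $h_-$ and $h_+$ such that
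\[
\langle\xi_r,(\Lambda^j\Pi_{h_r})\omega_r\rangle=0.
\]

Consider the concatenation $w'_r=w_rh_rw_r$. When we expand $\Lambda^j(\Pi_r\Pi_{h_r}\Pi_r)$ using \eqref{eq:svd}, the term that contains no $R_r$ vanishes. The length of $h_r$ is fixed, so there is a constant $C'$ independent of $r$ with
\[
\norm{\Lambda^j\Pi_{w'_r}}\le C'\norm{\Lambda^j\Pi_r}^2\norm{R_r},\qquad
\norm{\Lambda^i\Pi_{w'_r}}\le C'\norm{\Lambda^i\Pi_r}^2\quad(1\le i\le d).
\]
Any limit point $a'$ of $a(w'_r)$ thus satisfies $a'_i\le a_i$ for all $i$, and $a'_j\le a_j-\frac12(\chi_j-\chi_{j+1})$. Since $a_d$ is minimal, $a'_d=\lambda(\eps)$. This contradicts the choice of $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Theorem~\ref{thm:exact} and Proposition~\ref{prop:kappa} show that each sink $W$, of period $d_W$, satisfies
\[
\log\lsr_W(\eps)=-\kappa_W\eps^{d_W}+O(\eps^{2d_W})
\]
with $\kappa_W>0$. These quantities tend to $0$, so Lemma~\ref{lem:sinks} gives $\lsr(\eps)=\max_W\lsr_W(\eps)$ for small $\eps$. For small $\eps$ the maximum is attained at a sink of largest period, and the expansion follows.
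\end{proof}

\subsection{Vanishing learning rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implication $(4)\Rightarrow(2)$ is trivial, and $(2)\Rightarrow(1)$ was proved in Section~\ref{sec:guides}.

Assume (1), and replace $L$ by a set consisting of one guide from each sink. Theorem~\ref{thm:rate} gives $\lsr(\eps)<1$ for all small $\eps>0$, and hence for all $\eps>0$. By \eqref{eq:lsr}, some word with cap $\eps$ has $\rho(\Pi_w)<1$. Repeating it proves (3).

Assume (3). For each $r\ge1$, choose a word $w_r$ with cap $\eps/r$ and $\norm{\Pi_{w_r}}_\infty\le1/2$. Let $c_r\ge1$ bound the $\infty$-norms of the products for all initial segments of $w_r$. Choose integers $m_r\ge1$ with $2^{-m_r}c_{r+1}\le1/r$. Form a schedule from $m_1$ copies of $w_1$, then $m_2$ copies of $w_2$, and so on. Its rates tend to zero. While $w_{r+1}$ is in use, the product from time $0$ has norm at most $2^{-m_r}c_{r+1}\le1/r$. This proves (4), and the construction uses no additional learners.
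\end{proof}

The rates cannot vanish too quickly, and the period again sets the scale.

\begin{corollary}\label{cor:persist}
Let $A$ be row stochastic, and let $W$ be a sink of period $d$. There is $\eps_1>0$ such that every zero-convergent schedule with cap $\eps_1$ satisfies
\[
\sum_{t\ge0}\ \max_{i\in W}\E_t(i)^d=\infty.
\]
\end{corollary}

\begin{proof}
Restrict the system to $W$. By Proposition~\ref{prop:even}, we may assume that $d$ is odd. Take $\eps_1=\eps_0/2$. For each initial segment $w$ of the schedule, Proposition~\ref{prop:expand} gives
\[
\norm{\Pi_w}^d\ge\det(V\Pi_wU)=e^{\ell(w)}\ge\exp\Big(-C\sum_t\norm{\E_t}_\infty^d\Big).\qedhere
\]
\end{proof}

\begin{remark}
The rates $\E_t=\eps_1(t+1)^{-1}I$ satisfy the vanishing and persistence conditions of \cite[Theorem~3.1]{PSV}. They violate its remaining hypothesis, $\E_t(i)\le A(i,i)$ for large $t$, on any periodic sink. Corollary~\ref{cor:persist} shows that they are not zero-convergent on such a sink. Neither is any schedule dominated by them.
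\end{remark}

\section{Conclusion}

On a fixed network, self-belief is not necessary for learning the truth. What is necessary and sufficient is a guide in every sink. Periodicity does have a cost: under a small cap $\eps$, the best exponential rate falls from order $\eps$ on an aperiodic sink to order $\eps^d$ on a guided sink of period $d$. For $d>1$, the slow loss of volume has to be distributed among the modes by varying the rates in time.

Three questions are not settled here. First, our schedules come from a compactness argument, and we have no upper bound on the length of the repeated word to set against the lower bound $c/\eps$. Second, we do not determine the exact decay threshold for vanishing rates when $d\ge3$. Corollary~\ref{cor:persist} is only a necessary condition. Third, it would be interesting to find the counterpart of a guide when the averaging matrix also changes in time.

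\end{document}
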